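# The Price of Convexity in Learning with Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Bartlett and Williamson recommended replacing a non-convex function class by its convex hull in agnostic learning with squared loss, because this costs few extra examples. We determine the worst-case cost. Suppose a class $F$ of $[-1,1]$-valued functions can be learned to accuracy $\epsilon$ from $O(1/\epsilon^2)$ examples, using hypotheses in $F$, with labels in $[-3,3]$ and constant confidence. We show that its convex hull can then be learned from $O\big((\ln\ln\frac1\epsilon)^2/\epsilon^2\big)$ examples. This is sharp. We construct a class with sample complexity $\Theta(1/\epsilon^2)$ for every label range $[-B,B]$, $B\ge1$, whose convex hull needs $\Omega\big((\ln\ln\frac1\epsilon)^2/\epsilon^2\big)$ examples even with unrestricted hypotheses. In contrast, upper bounds of order $\epsilon^{-2}\ln^q\frac1\epsilon$ with $q>0$, or $\epsilon^{-p}$ with $p>2$, pass to the convex hull without loss. If the sample complexity of $F$ is bounded at only one accuracy, by a large enough multiple of $1/\epsilon^2$ or more, then the worst-case penalty is a factor of order $1/\epsilon$, up to a constant change in accuracy.

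*Index Terms* - Sample complexity, agnostic learning, proper learning, convex hull, Rademacher complexity.

## 1 Introduction

We compare the number of examples needed to learn a function class $F$ with the number needed to learn its convex hull $\mathrm{co}(F)$. The setting is agnostic learning with squared loss. Examples come from an arbitrary distribution with bounded labels, and the algorithm must return a member of the class whose expected loss is within $\epsilon$ of the best in the class.

Lee, Bartlett and Williamson [11] gave a lower bound of order $1/\epsilon^2$ for non-convex classes, and an upper bound of order $\epsilon^{-2}\ln\frac1\epsilon$ for convex hulls of classes with finite pseudo-dimension. They concluded that the better approximation offered by the convex hull is nearly free. (A gap in their lower bound is discussed in [15, 12]. We do not use that bound.) We ask how far this conclusion extends, and how small the penalty can be made, when all that is known about $F$ is its own sample complexity.

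Earlier work treats classes with additional structure. For a fixed class of finite pseudo-dimension, the convex hull can be learned with an exponent of $1/\epsilon$ below two [14, 4], so asymptotically it is no harder than choosing between two functions. For large finite classes, the worst-case rates for selecting a member and for learning the convex hull agree [9, 19].

For general classes, the known approach uses metric entropy. Sample complexity $O(1/\epsilon^2)$ implies entropy $O(\gamma^{-2})$ at scale $\gamma$, and this gives $O(\epsilon^{-2}\ln^2\frac1\epsilon)$ for the convex hull. Gao [6] showed that at this critical exponent the entropy of a convex hull really can be larger by a squared logarithm; see also [5]. The same factor appears in the bounds of Rakhlin, Sridharan and Tsybakov [16]. These results do not say whether the hull is ever harder to *learn* than the class, since the class might suffer the same loss.

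Table 1 summarizes our answer. A $\Theta$ in the second column refers to the worst case over the classes described in the first.

| *Assumption on $F$* | *Sample complexity of $\mathrm{co}(F)$* |
|---|---|
| Finite pseudo-dimension $d$ | $O(\epsilon^{-2}\ln\frac1\epsilon)$ [11]; $O(\epsilon^{-2+c(d)})$ with $c(d)>0$ [14, 4] |
| Sample complexity $O(\epsilon^{-2})$ | $\Theta\big(\epsilon^{-2}(\ln\ln\frac1\epsilon)^2\big)$ [this paper] |
| Sample complexity $O(\epsilon^{-2}\ln^q\frac1\epsilon)$, $q>0$ | $\Theta(\epsilon^{-2}\ln^q\frac1\epsilon)$ [this paper] |
| Sample complexity $O(\epsilon^{-p})$, $p>2$ | $O(\epsilon^{-p})$ [this paper] |
| $n$ examples suffice at one small accuracy $\epsilon$, where $n\ge C\epsilon^{-2}$ | $\Theta(n/\epsilon)$ at accuracy $C\epsilon$ [this paper] |

Table 1: The cost of taking the convex hull, for $[-1,1]$-valued functions, labels in $[-3,3]$ and constant confidence.

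The second row concerns the rate considered in [11]. The logarithmic penalty can be reduced to $(\ln\ln\frac1\epsilon)^2$ for all classes learnable at this rate, and it cannot be reduced further. We know of no earlier class that is learnable at this rate for every bounded label range while its convex hull is not. The second and third rows are instances of one formula, which we prove sharp for a general family of slowly growing factors.

The last row shows that the penalty can be polynomial. We also give one fixed class that, along a sequence of accuracies and up to logarithms, is learned from $\epsilon^{-2}$ examples while its convex hull needs $\epsilon^{-3}$.

Section 2 defines the model. The constructions are in Section 3 and the upper bounds in Section 4. Section 5 discusses the results. Two probabilistic lemmas are proved in the Appendix.

## 2 Learning Model and Definitions

Unless stated otherwise, a class is a non-empty set of functions from a domain $\mathcal X$ to $[-1,1]$. We assume the usual measurability conditions, which are automatic in our examples. For a distribution of $(X,Y)$ on $\mathcal X\times[-B,B]$, with $B\ge1$, let $L(f)=\mathbf E(Y-f(X))^2$. Let $L_n(f)$ be the average loss on $n$ i.i.d. examples.

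The *sample complexity* $m(F,\epsilon,\delta,B)$ is the least $n$ for which some algorithm, possibly randomized, has the following property. For every such distribution, given $n$ examples, it returns $h\in F$ that satisfies $L(h)\le\inf_F L+\epsilon$ with probability at least $1-\delta$. We abbreviate
$$m(F,\epsilon)=m(F,\epsilon,1/4,3).$$
Algorithms that return a member of $F$ are called *proper*. Dropping this requirement defines $m_{\rm imp}(F,\epsilon)\le m(F,\epsilon)$.

We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for unweighted norms. A set is *$\gamma$-separated* if its pairwise distances are at least $\gamma$. A class *$\gamma$-shatters* $x_1,\dots,x_s$ if there are levels $\theta_1,\dots,\theta_s$ such that, for each $b\in\{\pm1\}^s$, some member $f$ has $b_i(f(x_i)-\theta_i)\ge\gamma$ for all $i$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $B$, on the function $a$ below, and on the constants in an assumed $O(\cdot)$ bound.

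**Definition 1** *A non-decreasing function $a:[1,\infty)\to[1,\infty)$ is* slow *if $a(t^2)/a(t)$ is bounded. For $t\ge4$, put*
$$a^*(t)=\int_2^t\frac{a(u)}{u\ln u}\,du .$$

A slow function grows at most like a power of $\ln t$. For $\lambda>1$, the integral over $[t,t^\lambda]$ lies between $a(t)\ln\lambda$ and $a(t^\lambda)\ln\lambda$. Hence $a(t)\le Ca^*(t)$, $a^*(t^2)\le Ca^*(t)$, and $a^*(t)\to\infty$. If $a\equiv1$ then $a^*(t)\sim\ln\ln t$. If $a(t)=\ln^{q/2}(et)$ with $q>0$, then $a^*$ has the same order as $a$.

With independent uniform signs $\sigma_i$, the *Rademacher complexity* of a class $G$ is
$$R_n(G)=\mathbf E\sup_{g\in G}\frac1n\sum_{i=1}^n\sigma_ig(X_i).$$
It is unchanged by taking the convex hull. The next lemma is standard. Its first part follows from symmetrization, contraction and the bounded differences inequality [3]. Its second part is [2, Theorem 3.3], applied to the excess losses with a constant sub-root function.

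**Lemma 2** *Each of the following holds with probability at least $1-\delta$, with $C$ depending only on $B$.*

1. *All $f,f'\in G$ satisfy $L(f)-L(f')\le L_n(f)-L_n(f')+C\big(R_n(G)+\sqrt{\ln(2/\delta)/n}\big)$.*
2. *If $G$ is convex, every $f\in G$ with $L_n(f)\le\inf_GL_n+1/n$ satisfies $L(f)\le\inf_GL+C\big(R_n(G)+\ln(2/\delta)/n\big)$.*

We use Fano's inequality in the following form.

**Lemma 3** *Suppose $T\subseteq G$ is finite and, for some distribution $\nu$, distinct $f,f'\in T$ satisfy $9\epsilon\le\|f-f'\|_\nu^2\le145\epsilon$. Then*
$$\tfrac34\ln|T|\le49\,\epsilon\,m_{\rm imp}(G,\epsilon)+\ln2 .$$
*In particular, if $G$ is convex and $3\sqrt\epsilon$-shatters $s\ge16$ points, then $m_{\rm imp}(G,\epsilon)\ge s/(1000\epsilon)$.*

**Proof.** For $f\in T$, let $X\sim\nu$ and let $Y\in\{\pm2\}$ have conditional mean $f(X)$. The Kullback–Leibler divergence between two such distributions is at most their $\chi^2$ divergence, which is at most $\|f-f'\|_\nu^2/3\le49\epsilon$. A successful hypothesis is within $\sqrt\epsilon$ of $f$, so it identifies $f$. Fano's inequality gives the first claim.

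For the second, interpolating in one coordinate at a time shows that $G$ attains the values $\theta_i+3\sqrt\epsilon\,b_i$ exactly, for every $b$. There are at least $e^{s/8}$ sign vectors with pairwise Hamming distance at least $s/4$. Apply the first claim to the corresponding functions, with $\nu$ uniform on the $s$ points. □

## 3 Lower Bounds for the Convex Hull

In this section we construct classes that are easier to learn than their convex hulls.

**Theorem 4** *For every slow function $a$ there is a class $F$ on $\{0,1,2,\dots\}$ with the following properties.*

1. *For every $B\ge1$, minimizing the empirical loss over $F$ gives*
$$m(F,\epsilon,\delta,B)=O\left(\frac{a(1/\epsilon)^2+\ln(1/\delta)}{\epsilon^2}\right).$$
2. *For all sufficiently small $\epsilon$,*
$$m_{\rm imp}(\mathrm{co}(F),\epsilon)\ge c\,\frac{a^*(1/\epsilon)^2}{\epsilon^2}.$$

**Theorem 5**

1. *For every $B\ge3$ there are $c,C>0$ such that, for every positive integer $d$, some class $F$ on $d^2$ points satisfies*
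$$m(F,\epsilon,1/4,B)\le Cd/\epsilon\quad\text{and}\quad m_{\rm imp}(\mathrm{co}(F),\epsilon)\ge cd/\epsilon^2\qquad\text{for }1/d\le\epsilon\le c.$$
2. *There are a class $F$ and a sequence $\epsilon_j\to0$ such that, for every $B\ge1$,*
$$m(F,\epsilon_j,1/4,B)=O\big(\epsilon_j^{-2}\ln\tfrac1{\epsilon_j}\big)\quad\text{and}\quad m_{\rm imp}(\mathrm{co}(F),\epsilon_j)=\Omega\big(\epsilon_j^{-3}/\ln^6\tfrac1{\epsilon_j}\big).$$

We describe the idea of Theorem 4 for $a\equiv1$. The class is a sum of random codes at rapidly decreasing scales. About $\ln\ln s$ of these codes have convex hulls that shatter the same $s$ points, each with margin of order $s^{-1/2}$. In the convex hull of the sum, the margins add.

The difficulty is to keep the class itself easy, because many codewords could be nearly tied for the smallest loss. We therefore adjoin to each code a small convex set that approximates every large average of codewords. If many codewords were significantly better than this set to first order, their average would be too, which is impossible. So for any distribution only a few codewords matter.

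The codes come from the next lemma, proved in the Appendix. Its first part is a form of a known property of random sign polytopes [7].

**Lemma 6** *For every integer $d\ge4$ and $\tau\in(0,1)$, there is a set $U$ of at most $e^{5d}$ functions $\{1,\dots,2^d\}\to\{\pm1\}$ such that:*

1. *For $d\le s\le2^d$ and $b\in\{\pm1\}^s$, some $g\in\mathrm{co}(U)$ has $b_xg(x)\ge\frac18\sqrt{d/s}$ for all $x\le s$.*
2. *The average $v$ of any $\lceil8d/\tau^2\rceil$ distinct members of $U$ satisfies $\sum_xv(x)^2\,\mathbf 1\{|v(x)|>\tau\}\le25d$.*

For $j\ge0$ put
$$\gamma_j=2^{-4^j},\qquad a_j=\lceil a(1/\gamma_j)\rceil,\qquad d_j=a_j^2/\gamma_j^2 .$$
Thus $\gamma_{j+1}=\gamma_j^4$, $a_j\le a_{j+1}\le Ca_j$ and $d_{j+1}\ge64d_j$.

For $j\ge1$, take $U$ from Lemma 6 with $d=d_j$ and $\tau=\gamma_j^3$. Let $K_j=\gamma_jU$, extended by zero to $\{0,1,2,\dots\}$. Let $Q_j$ be the symmetric convex set of functions $q$ supported on $\{1,\dots,2^{d_j}\}$ with
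$$\|q\|_\infty\le\gamma_j,\qquad\|q\|_2\le5a_j,\qquad\|q\|_1\le25a_j^2/\gamma_{j+1}.$$

Put $r_j=8d_j/\gamma_j^6$. Take an average of $r_j$ distinct members of $K_j$ and set its entries of magnitude at most $\gamma_{j+1}$ to zero. By Lemma 6, what remains has squared $\ell_2$ norm at most $25a_j^2$, and hence $\ell_1$ norm at most $25a_j^2/\gamma_{j+1}$. Therefore
$$\text{every average of $r_j$ distinct members of $K_j$ is within $\gamma_{j+1}$ of $Q_j$ in }\|\cdot\|_\infty. \tag{1}$$

Let $F_0=K_0$ consist of the two functions that equal $\pm1/2$ at $0$ and vanish elsewhere. For $j\ge1$ let $F_j=K_j\cup Q_j$. Define
$$F=\Big\{\sum_{j\ge0}f_j:\ f_j\in F_j\Big\}.$$
This class is compact in $\|\cdot\|_\infty$ and takes values in $[-1,1]$. When $X=0$ and $Y\in\{\pm1\}$ has mean $\pm\epsilon$, a proper algorithm must find the sign of the mean. Hence $m(F,\epsilon,\delta,B)=\Omega(\ln(1/\delta)/\epsilon^2)$ for $\delta\le1/4$, and part 1 of Theorem 4 is tight for $a\equiv1$.

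Now fix a distribution, with marginal $\mu$ on the domain, and a sample size $n\ge2^{12}$. Let $J\ge0$ be the largest index with $\gamma_{J+1}\ge n^{-1/3}$. As in [10], we study the set of near-minimizers
$$F^\circ=\{f\in F:\ L(f)\le\min_FL+n^{-1/3}\}.$$
Fix a representation $f=\sum_jf_j$ of each $f\in F^\circ$, and write $f^j=f_0+\dots+f_j$.

A *cell of level $j$* is a set $D_0+\dots+D_j$ in which each $D_i$ is either a single member of $K_i$ or, if $i\ge1$, the set $Q_i$. Cells are compact convex subsets of $F$. Each $f^j$ lies in a cell of level $j$, and there are at most $e^{7d_j}$ such cells. For each cell $D$, choose a minimizer $g_D$ of $L$ on $D$.

The next lemma approximates the partial sums $f^j$ by a set whose size is governed by the *previous* level.

**Lemma 7** *Let $f\in F^\circ$ and $0\le j\le J$.*

1. *If $D$ is a cell containing $f^j$, then $\|f^j-g_D\|_\mu^2\le C\gamma_{j+1}$.*
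2. *If $j\ge1$, there is a set $T_j\subseteq F$, not depending on $f$, such that $\ln|T_j|\le Cd_{j-1}$ and $\|f^j-t\|_\mu^2\le C\gamma_{j+1}$ for some $t\in T_j$.*

**Proof.** We have $\|f-f^j\|_\infty\le2\gamma_{j+1}$ and $n^{-1/3}\le\gamma_{j+1}$. Hence $L(f^j)\le\min_FL+(4B+5)\gamma_{j+1}$.

For any cell $D$, define the linear functional $\Lambda_D(h)=\mathbf E[(Y-g_D(X))h(X)]$. It satisfies $|\Lambda_D(h)|\le(B+1)\|h\|_\infty$. Expanding the square and using $g_D\in F$,
$$\begin{aligned}\|f^j-g_D\|_\mu^2&=L(f^j)-L(g_D)+2\Lambda_D(f^j-g_D)\\&\le(4B+5)\gamma_{j+1}+2\Lambda_D(f^j-g_D).\end{aligned} \tag{2}$$
Since $D$ is convex, $\Lambda_D(h-g_D)\le0$ for $h\in D$. This proves part 1.

For part 2, let $D$ be a cell of level $j-1$ and put $E=D+Q_j$. Call $u\in K_j$ *exceptional for $D$* if
$$\Lambda_E(u)>\max_{q\in Q_j}\Lambda_E(q)+(B+1)\gamma_{j+1}.$$
An average of exceptional functions satisfies the same inequality. So by (1), fewer than $r_j$ functions are exceptional for $D$.

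Let $T_j$ consist of the functions $g_{D+Q_j}$ and $g_{D+\{u\}}$, where $D$ ranges over the cells of level $j-1$ and $u$ over the functions exceptional for $D$. Since $\ln r_j\le C4^j$,
$$\ln|T_j|\le7d_{j-1}+\ln r_j\le Cd_{j-1}.$$

Now let $D$ be a cell of level $j-1$ containing $f^{j-1}$. If $f_j$ is exceptional for $D$, apply part 1 to $D+\{f_j\}$. Otherwise, let $q$ maximize $\Lambda_E$ on $Q_j$. Then
$$\Lambda_E(f^j-g_E)\le\Lambda_E(f^{j-1}+q-g_E)+(B+1)\gamma_{j+1}\le(B+1)\gamma_{j+1},$$
and (2) shows that $t=g_E$ works. □

**Lemma 8** $R_n(F)\le Cn^{-2/5}$ *and* $R_n(F^\circ)\le Ca(n)/\sqrt n$.

**Proof.** Let $Z(x)=\frac1n\sum_i\sigma_i\mathbf 1\{X_i=x\}$, so that $R_n(G)=\mathbf E\sup_{g\in G}\sum_xg(x)Z(x)$. Since $\mathbf EZ(x)^2=\mu(x)/n$, we have $\mathbf E\|Z\|_2\le n^{-1/2}$, and so $R_n(Q_j)\le5a_j/\sqrt n$. The bound for finite classes gives $R_n(K_j\cup\{0\})\le\gamma_j\sqrt{12d_j/n}$. Therefore
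$$R_n(F_j)\le\min\{\gamma_j,\ 9a_j/\sqrt n\}.$$
Because $\gamma_{J+3}<n^{-4/3}\le\gamma_{J+2}$, it follows that
$$\sum_{j>J}R_n(F_j)\le\frac{18a_{J+2}}{\sqrt n}+2\gamma_{J+3}\le\frac{Ca(n)}{\sqrt n}. \tag{3}$$
Thus $R_n(F)\le C(J+1)a(n)/\sqrt n\le Cn^{-2/5}$.

For $f\in F^\circ$, set $t_0=f_0$ and choose $t_j\in T_j$ by Lemma 7 for $1\le j\le J$. Set $t_{J+1}=g_D$, where $D$ is a cell of level $J$ containing $f^J$. Then
$$f=t_0+\sum_{j=1}^{J+1}(t_j-t_{j-1})+(f^J-t_{J+1})+(f-f^J).$$
We bound the Rademacher complexity of each term as $f$ ranges over $F^\circ$. The first term contributes at most $n^{-1/2}$, and the last is covered by (3).

By Lemma 7 and $\|f_j\|_\infty\le\gamma_j$, the increment $t_j-t_{j-1}$ has $\|\cdot\|_\mu$ norm at most $C\sqrt{\gamma_j}$. It is bounded by $2$ and ranges over at most $e^{Cd_{j-1}}$ functions. By the maximal form of Bernstein's inequality [3], the increments contribute at most
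$$C\sum_{j=1}^{J+1}\left(\sqrt{\frac{\gamma_jd_{j-1}}n}+\frac{d_{j-1}}n\right)\le\frac C{\sqrt n}\sum_{j\ge0}a_j\gamma_j+\frac{Cd_J}n\le\frac C{\sqrt n}.$$
Here we used $d_J=a_J^2\gamma_{J+1}^{-1/2}\le Ca(n)^2n^{1/6}$.

It remains to treat $h=f^J-t_{J+1}$. This function belongs to $D-D\subseteq2(Q_1+\dots+Q_J)$, and $\|h\|_\mu^2\le C\gamma_{J+1}$. Call a point $x$ *heavy* if $\mu(x)>\gamma_{J+1}$ and *light* otherwise. There are at most $1/\gamma_{J+1}$ heavy points. By the Cauchy–Schwarz inequality they contribute at most
$$C\sqrt{\gamma_{J+1}}\;\mathbf E\Big(\sum_{x\text{ heavy}}\frac{Z(x)^2}{\mu(x)}\Big)^{1/2}\le\frac C{\sqrt n}.$$
For the light points,
$$\sum_{x\text{ light}}\mathbf EZ(x)^4\le\sum_{x\text{ light}}\Big(\frac{\mu(x)}{n^3}+\frac{3\mu(x)^2}{n^2}\Big)\le\frac{4\gamma_{J+1}}{n^2},$$
so $\mathbf E\sup_{x\text{ light}}|Z(x)|\le\sqrt2\,\gamma_J/\sqrt n$. Use the $\ell_2$ constraint on $Q_i$ for $i\ge J-1$ and the $\ell_1$ constraint for $i\le J-2$. The light points then contribute at most
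$$\frac C{\sqrt n}\Big(a_J+\sum_{1\le i\le J-2}\frac{a_i^2\gamma_J}{\gamma_{i+1}}\Big)\le\frac{Ca(n)}{\sqrt n},$$
since the sum, when not empty, is at most $2a_J^2\gamma_{J-1}^3\le C$. □

**Proof (Theorem 4).** Let $\hat f$ minimize $L_n$ over $F$. We claim that for $n\ge C$, with probability at least $1-\delta$,
$$L(\hat f)-\min_FL\le C\,\frac{a(n)+\sqrt{\ln(4/\delta)}}{\sqrt n}.$$
If $\ln(4/\delta)\ge n^{1/5}$, this follows from Lemma 2(1) and $R_n(F)\le Cn^{-2/5}$. Otherwise the same two facts show that, with probability at least $1-\delta/2$, the excess loss of $\hat f$ is at most $Cn^{-2/5}\le n^{-1/3}$, so that $\hat f\in F^\circ$. The set $F^\circ$ does not depend on the sample and contains a minimizer of $L$. Applying Lemma 2(1) to it, together with Lemma 8, proves the claim. Since $a$ is slow, part 1 follows.

For part 2, let $s$ be large and let $I$ be the largest index with $d_I\le s$. Then $s<d_{I+1}\le1/\gamma_{I+2}$. For $I/2\le j\le I$ we have
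$$d_j\ge2^{2^I}\ge4^{I+2}\ge\log_2s,$$
so $d_j\le s\le2^{d_j}$. Given $b\in\{\pm1\}^s$, Lemma 6 provides for each such $j$ a function $g_j\in\mathrm{co}(K_j)$ with $b_xg_j(x)\ge a_j/(8\sqrt s)$ for $1\le x\le s$. The sum of these functions and a member of $K_0$ lies in $\mathrm{co}(F)$. Moreover,
$$\sum_{I/2\le j\le I}a_j\ge\frac12\sum_{j=0}^Ia_j\ge c\,a^*(1/\gamma_{I+2})\ge c\,a^*(s).$$
Hence, for some $c_0>0$, the class $\mathrm{co}(F)$ shatters $1,\dots,s$ with margin $c_0a^*(s)/\sqrt s$.

Take $s=\lfloor c_0^2a^*(1/\epsilon)^2/(9\epsilon)\rfloor$. For small $\epsilon$ we have $s\ge1/\epsilon$, so the margin is at least $3\sqrt\epsilon$. Lemma 3 completes the proof. □

Theorem 5 uses a simpler construction, which combines two familiar facts. A loss that is strongly convex in a linear predictor gives fast rates (see, e.g., [8]), and the convex hull of the rank-one sign matrices shatters many points (cf. [17]).

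**Proof (Theorem 5).** For $0<\kappa\le1/16$, let $\mathcal P$ be the convex set of functions $p(x,x')=u_x+v_{x'}$ on $\{1,\dots,d\}^2$ with $u,v\in[-\kappa,\kappa]^d$. Put $\phi(t)=t+\kappa t^2$ and
$$F_{d,\kappa}=\{\phi\circ p:\ p\in\mathcal P\}.$$
These functions are bounded by $3\kappa$.

Suppose $\kappa(B+1)\le1/8$. For $|t|\le2\kappa$ and $|y|\le B$, the map $t\mapsto(\phi(t)-y)^2$ is $3(B+1)$-Lipschitz. Its second derivative is $2\phi'(t)^2+4\kappa(\phi(t)-y)\ge1$. Regard $L$ and $L_n$ as functions of $p$, and let $p^*$ minimize $L$. Then $L_n$ is convex, and $L(p)-L(p^*)\ge\frac12\|p-p^*\|_\mu^2$.

Let $\Delta\ge0$ be the supremum of $(L-L_n)(p)-(L-L_n)(p^*)$ over $p\in\mathcal P$ with $\|p-p^*\|_\mu\le r$. Since $\mathcal P$ spans at most $2d$ dimensions, symmetrization and contraction give $\mathbf E\Delta\le6(B+1)r\sqrt{2d/n}$. With $r=C\sqrt{d/n}$, Markov's inequality gives $\Delta<r^2/2$ with probability at least $15/16$.

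On this event $L_n(p)>L_n(p^*)$ whenever $\|p-p^*\|_\mu=r$. By convexity the empirical minimizer is within $r$ of $p^*$, so its excess loss is at most $\Delta\le Cd/n$. Thus $O(d/\epsilon)$ examples suffice for $F_{d,\kappa}$.

We turn to the convex hull. For $\alpha,\beta\in\{\pm1\}^d$, the two functions with $(u,v)=\pm\kappa(\alpha,\beta)$ have average $2\kappa^3(1+\alpha_x\beta_{x'})$. Let $k\le d$ and let $S$ be any $d\times k$ sign matrix. Take $\beta$ uniform and $\alpha_x=\mathrm{sign}\sum_{x'\le k}S_{xx'}\beta_{x'}$, with $\mathrm{sign}\,0=1$. By symmetry and Khintchine's inequality, for $x'\le k$,
$$S_{xx'}\,\mathbf E[\alpha_x\beta_{x'}]=\frac1k\,\mathbf E|\beta_1+\dots+\beta_k|\ge\frac1{\sqrt{3k}} .$$
So the convex hull shatters $dk$ points with margin $\kappa^3/\sqrt k$. Taking $k=\lfloor\kappa^6/(9\epsilon)\rfloor$ in Lemma 3 gives
$$m_{\rm imp}(\mathrm{co}(F_{d,\kappa}),\epsilon)\ge\frac{\kappa^6d}{18000\,\epsilon^2}\qquad\text{for }1/d\le\epsilon\le\kappa^6/9. \tag{4}$$
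Part 1 follows with $\kappa=1/(8B+8)$.

For part 2, start with $\kappa_1=1/16$. Recursively choose $d_j$ so that $\ln d_j\ge1/\kappa_j+\sum_{i<j}d_i^2$, and put $\epsilon_j=1/d_j$ and $\kappa_{j+1}=\epsilon_j^2$. Place the classes $F_{d_j,\kappa_j}$ on disjoint domains, extend their members by zero, and let $F$ be their union. The lower bound follows from (4) and $1/\kappa_j\le\ln(1/\epsilon_j)$.

For the upper bound, fix $B$ and let $j$ be large. The components with index above $j$ are uniformly within $3\epsilon_j^2$ of the zero function, which belongs to every component. Discarding them increases the best loss by at most $\epsilon_j/3$.

The components with index below $j$ are supported on at most $\ln d_j$ points. Their union therefore has Rademacher complexity at most $\sqrt{(\ln d_j)/n}$, and by Lemma 2(1) it is learned to accuracy $\epsilon_j/3$ from $O(\epsilon_j^{-2}\ln d_j)$ examples. Component $j$ is learned to that accuracy from $O(d_j/\epsilon_j)=O(\epsilon_j^{-2})$ examples. A further $O(\epsilon_j^{-2})$ examples select the better of the two hypotheses to within $\epsilon_j/3$. Each of these three steps can be made to fail with probability at most $1/16$. □

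## 4 Learning the Convex Hull

We now show that the penalties in Theorems 4 and 5(1) are the largest possible.

**Theorem 9** *Let $F$ be any class of $[-1,1]$-valued functions, and let $B\ge1$.*

1. *If $m(F,\epsilon)=O(a(1/\epsilon)^2/\epsilon^2)$ for a slow function $a$, then*
$$m(\mathrm{co}(F),\epsilon,\delta,B)=O\left(\frac{a^*(1/\epsilon)^2}{\epsilon^2}+\frac{\ln(1/\delta)}\epsilon\right).$$
2. *If $m(F,\epsilon)=O(\epsilon^{-p})$ with $p>2$, then $m(\mathrm{co}(F),\epsilon,\delta,B)=O\big(\epsilon^{-p}+\epsilon^{-1}\ln(1/\delta)\big)$.*
3. *There is a universal constant $C$ such that, for every $\epsilon\le1/9$,*
$$m(\mathrm{co}(F),C\epsilon)\le\left\lceil\frac{m(F,\epsilon)}\epsilon+\frac{\ln(1/\epsilon)}{\epsilon^2}\right\rceil .$$

By Lemma 2(2), it is enough to bound the Rademacher complexity of $F$. In part 1, an entropy bound would charge separately for each of about $\ln n$ dyadic scales. We show that a proper algorithm controls all scales between $\gamma$ and $\gamma^{2/3}$ at once. Only about $\ln\ln n$ such ranges are needed.

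We first extract two kinds of information from an algorithm for $F$. Let $H(\gamma)$ be the supremum, over finitely supported distributions $\mu$, of $\ln|T|$ for $\gamma$-separated sets $T\subseteq F$ in $L_2(\mu)$. Note that $H(\gamma)=0$ for $\gamma>2$. The next lemma is a variant of the usual comparison between local and global entropy [20].

**Lemma 10** *For $3\sqrt\epsilon\le\gamma\le2$ and a universal constant $C$,*
$$H(\gamma)\le H(2\gamma)+C\big(\epsilon\,m_{\rm imp}(F,\epsilon)+\ln(1/\epsilon)\big).$$

**Proof.** Let $T\subseteq F$ be $\gamma$-separated in $L_2(\mu)$. Balls of radius $2\gamma$ around a maximal $2\gamma$-separated subset cover $T$. So some subset of diameter at most $4\gamma$ has at least $|T|e^{-H(2\gamma)}$ members.

Fix a point $x_0$. Losing a further factor $\lceil2/\sqrt\epsilon\rceil$, pass to a subset whose values at $x_0$ lie in an interval of length $\sqrt\epsilon$. Let $\nu$ be the mixture giving weight $9\epsilon/\gamma^2$ to $\mu$ and the rest to $x_0$. Squared $L_2(\nu)$ distances in the remaining subset lie in $[9\epsilon,145\epsilon]$, so Lemma 3 applies. □

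The second quantity is an offset Rademacher complexity of the kind used in [13]. Define
$$W_n=\sup\ \mathbf E\sup_{f\in F}\sum_{i=1}^k\Big(4\sigma_i(f(x_i)-\theta_i)-(f(x_i)-\theta_i)^2\Big).$$
The outer supremum is over $0\le k\le n$, points $x_i\in\mathcal X$ and levels $\theta_i\in[-1,1]$. Then $W_n$ is non-decreasing and $W_n\le4n$.

If $t_0\in F$, $T\subseteq F$, and $\sum_{i\le k}(t-t_0)^2(x_i)\le V$ for all $t\in T$, then
$$\mathbf E\sup_{t\in T}\sum_{i=1}^k\sigma_i(t-t_0)(x_i)\le\frac{W_k+V}4. \tag{5}$$
Also $4u-u^2\ge2u$ on $[0,2]$. So if $F$ $\gamma$-shatters $k$ points, then
$$2\gamma k\le W_k. \tag{6}$$

The following lemma is the only place where we use the fact that the algorithm is proper.

**Lemma 11** *If $m(F,\epsilon)\le n$, then $W_N\le W_n+N\epsilon+72\sqrt N$ for every $N$.*

**Proof.** Fix $1\le k\le N$, points $x_i$ and levels $\theta_i$. Draw $\sigma\in\{\pm1\}^k$ uniformly, and run the algorithm on the uniform distribution over the pairs $(x_i,\theta_i+2\sigma_i)$. The labels lie in $[-3,3]$. Generate the sample by drawing $n$ indices independently of $\sigma$, and let $S$ be the set of indices drawn.

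For a set $A$ of indices, put
$$Z_A=\sup_{f\in F}\sum_{i\in A}\Big(4\sigma_i(f(x_i)-\theta_i)-(f(x_i)-\theta_i)^2\Big),$$
and let $Z=Z_{\{1,\dots,k\}}$. For each $f$, the sum over all indices equals $k(4-L(f))$. The output $\hat f$ belongs to $F$, so with probability at least $3/4$,
$$Z\le Z_S+M+k\epsilon,\qquad\text{where }M=4\sum_{i\notin S}\sigma_i(\hat f(x_i)-\theta_i).$$

Changing one sign changes $Z_A$ by at most $16$. By the Efron–Stein inequality, $Z$ has variance at most $64k$, and so does $Z_S$ given $S$. Given $S$, the signs outside $S$ are independent of $\hat f$, so $\mathbf EM^2\le64k$. Finally, $\mathbf E[Z_S\mid S]\le W_n$.

By Chebyshev's inequality, each of the events
$$Z\ge\mathbf EZ-24\sqrt k,\qquad Z_S\le W_n+24\sqrt k,\qquad M\le24\sqrt k$$
fails with probability at most $1/9$. All four inequalities therefore hold together with positive probability. This gives $\mathbf EZ\le W_n+k\epsilon+72\sqrt k$. □

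Let $\mu$ be the empirical measure of points $x_1,\dots,x_n$. With independent standard Gaussians $\xi_i$, define
$$w_\mu(T)=\mathbf E\sup_{t\in T}\frac1{\sqrt n}\sum_{i=1}^n\xi_it(x_i).$$
Suppose $T$ is a union of sets $T_t$ indexed by $t$ in a finite set $T'$, where $T_t$ lies within distance $r$ of $t$. Then
$$w_\mu(T)\le w_\mu(T')+\max_{t\in T'}w_\mu(T_t-t)+Cr\sqrt{\ln|T'|}. \tag{7}$$
Indeed, each local supremum is a convex $r$-Lipschitz function of $\xi$, and so has a sub-Gaussian upper tail. The same inequality holds with signs in place of Gaussians [3, Theorems 5.6 and 6.10].

Now let $T$ be a maximal $r$-separated subset of $F$ in $L_2(\mu)$. Use (7) with signs, then (5), and then the fact that Gaussian averages dominate Rademacher averages up to a constant. This gives
$$\mathbf E\sup_{f\in F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\le\frac{W_n}{4n}+\frac{r^2}4+C\,\frac{w_\mu(T)+r\sqrt{H(r)}}{\sqrt n}. \tag{8}$$

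To bound $w_\mu(T)$ in part 1, we move each range of scales to a much smaller sample. The next lemma, proved in the Appendix, makes this possible. The use of $\ell_\infty$ covers to compare empirical and true squared norms follows Srebro, Sridharan and Tewari [18].

**Lemma 12** *Let $G$ be a finite set of $[-2,2]$-valued functions and let $V\ge1$. Suppose that, on any $2k$ points and for every $\lambda\in[k^{-1/2},2]$, $G$ has an $\ell_\infty$ cover of radius $\lambda/4$ and size at most $e^{V/\lambda^2}$. Then for every distribution $\mu$ there are $k$ points whose empirical measure $\nu$ satisfies*
$$\|g\|_\mu^2\le64\|g\|_\nu^2+\eta\quad\text{and}\quad\|g\|_\nu^2\le64\|g\|_\mu^2+\eta\qquad\text{for all }g\in G,$$
*where $\eta=CV\ln(2k)/k$ and $C$ is universal.*

**Lemma 13** *Under the hypothesis of Theorem 9(1),*
$$W_n\le Ca(n)\sqrt n\qquad\text{and}\qquad H(\gamma)\le Ca(2/\gamma)^2/\gamma^2\quad(0<\gamma\le2). \tag{9}$$
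*Moreover, there is $\gamma_*\in(0,1/2)$ with the following property. If $\gamma\le\gamma_*$, $\mu$ is any empirical measure, and $T\subseteq F$ is $\gamma$-separated with diameter at most $2\gamma^{2/3}$ in $L_2(\mu)$, then $w_\mu(T)\le Ca(1/\gamma)$.*

**Proof.** By hypothesis, $n$ examples give accuracy $Ca(n)/\sqrt n$. Lemma 11 then gives $W_{2n}\le W_n+Ca(n)\sqrt n$, and summing over powers of two bounds $W_n$. Lemma 10 with $\epsilon=\gamma^2/9$ gives $H(\gamma)\le H(2\gamma)+Ca(2/\gamma)^2/\gamma^2$. Summing again proves (9).

Let $k=\lceil\gamma^{-5/2}\rceil$. By (6) and (9), a $\lambda$-shattered subset of any $2k$ points has size at most $Ca(2k)^2/\lambda^2$. Alon et al. [1] show that a $[-1,1]$-valued class on $N$ points that $(\lambda/4)$-shatters at most $D$ of them has an $\ell_\infty$ cover of radius $\lambda\le1$ and log-size at most $C(D+1)\ln^2(2N/\lambda)$. Consequently $G=T-T$ satisfies the hypothesis of Lemma 12 with $V=Ca(2k)^2\ln^2(2k)$.

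For $\gamma_*$ small enough we have $\eta\le\gamma^2/2$. Lemma 12 then gives points $z_1,\dots,z_k$, with empirical measure $\nu$, such that
$$\|t-t'\|_\mu^2\le128\|t-t'\|_\nu^2\qquad\text{and}\qquad\|t-t'\|_\nu^2\le257\gamma^{4/3}\qquad(t,t'\in T).$$
By the first bound and the Sudakov–Fernique inequality, $w_\mu(T)\le\sqrt{128}\,w_\nu(T)$.

Fix $t_0\in T$. Write $\xi_i=\sigma_i\int_0^\infty\mathbf 1\{i\in I_u\}\,du$, where $I_u=\{i\le k:|\xi_i|>u\}$ and $\sigma_i$ is the sign of $\xi_i$. Condition on the magnitudes $|\xi_i|$ and apply (5) to the points indexed by $I_u$. This gives
$$\sqrt k\,w_\nu(T)\le\frac14\int_0^\infty\mathbf E\Big[W_{|I_u|}+257k\gamma^{4/3}\,\mathbf 1\{I_u\ne\emptyset\}\Big]du .$$
By (9), $\mathbf EW_{|I_u|}\le Ca(k)\sqrt{k\Pr(|\xi_1|>u)}$. Also
$$\int_0^\infty\Pr(I_u\ne\emptyset)\,du=\mathbf E\max_{i\le k}|\xi_i|\le\sqrt{2\ln(2k)}.$$
Since $\sqrt k\,\gamma^{4/3}\le2\gamma^{1/12}$, we conclude that
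$$w_\nu(T)\le Ca(k)+C\sqrt k\,\gamma^{4/3}\sqrt{\ln(2k)}\le Ca(1/\gamma).\qquad\square$$

**Proof (Theorem 9).** Fix $x_1,\dots,x_n$, with empirical measure $\mu$.

For part 1, let $\rho_0=n^{-1/4}$ and $\rho_{j+1}=\rho_j^{2/3}$, and let $J$ be the first index with $\rho_J>\gamma_*$. Let $T_0$ be a maximal $\rho_0$-separated subset of $F$, and let $T_{j+1}$ be a maximal $\rho_{j+1}$-separated subset of $T_j$.

For $j<J$, group the members of $T_j$ according to their nearest point in $T_{j+1}$. Each group satisfies the conditions of Lemma 13 with $\gamma=\rho_j$. So (7) and (9) give
$$w_\mu(T_j)\le w_\mu(T_{j+1})+Ca(1/\rho_j).$$
Also $w_\mu(T_J)\le\sqrt{2H(\gamma_*)}\le C$. For $j<J$ the intervals $[\rho_j^{-1},\rho_j^{-3/2})$ are disjoint subsets of $[2,n]$, and each contributes at least $a(1/\rho_j)\ln\frac32$ to $a^*(n)$. Hence $w_\mu(T_0)\le Ca^*(n)$. Substituting in (8) with $r=\rho_0$, we find that for every distribution and $n\ge4$,
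$$R_n(\mathrm{co}(F))=R_n(F)\le\frac{Ca^*(n)}{\sqrt n}. \tag{10}$$
Part 1 follows from Lemma 2(2) and $a^*(t^2)\le Ca^*(t)$.

For the other two parts, Dudley's entropy bound is enough. For the set $T$ in (8), it gives
$$w_\mu(T)\le C\Big(r\sqrt{H(r)}+\int_r^2\sqrt{H(\gamma)}\,d\gamma\Big). \tag{11}$$

In part 2, summing Lemmas 11 and 10 as in the proof of (9) gives $W_n\le Cn^{1-1/p}$ and $H(\gamma)\le C\gamma^{2-2p}$. With $r=n^{-1/(2p)}$, the right side of (11) is at most $Cr^{2-p}=Cn^{1/2-1/p}$. So (8) gives $R_n(F)\le Cn^{-1/p}$, and Lemma 2(2) applies.

In part 3, let $n$ be the stated bound, which we may assume is finite, and let $r=3\sqrt\epsilon$. Lemma 11 gives
$$W_n\le4m(F,\epsilon)+n\epsilon+72\sqrt n\le Cn\epsilon .$$
Iterating Lemma 10 with this fixed $\epsilon$ gives $H(\gamma)\le Cn\epsilon^2\ln(4/\gamma)$ for $r\le\gamma\le2$. So the right side of (11) is at most $C\epsilon\sqrt n$, and (8) gives $R_n(F)\le C\epsilon$. All constants here are universal. Lemma 2(2), with $B=3$ and $\delta=1/4$, completes the proof. □

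## 5 Discussion

Theorems 4 and 9 show that, in the worst case, taking the convex hull changes a sample complexity bound of $a(1/\epsilon)^2/\epsilon^2$ into $a^*(1/\epsilon)^2/\epsilon^2$, for every slow $a$. Thus the recommendation of [11] is sound well beyond classes of finite pseudo-dimension, but at the rate $1/\epsilon^2$ it has an unavoidable cost. Our lower bounds for the hull use distributions whose conditional mean lies in the hull, and they allow arbitrary hypotheses. They therefore also hold for well-specified regression, and for every convex class containing $F$.

The class in Theorem 4 has infinite pseudo-dimension, as it must by [14, 4]. However, for any given small $\epsilon$, its restriction to a suitable finite domain $\{0,\dots,s\}$ keeps the upper bound at all accuracies and the lower bound at $\epsilon$, with the same constants. So finite pseudo-dimension removes the penalty only if the constants are allowed to depend on that dimension.

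Inequality (10) also relates learning to uniform convergence. A class that is properly learnable with excess loss $O(n^{-1/2})$, for labels in $[-3,3]$, has Rademacher averages $O(n^{-1/2}\ln\ln n)$ on every set of $n$ points. The shattered sets in the proof of Theorem 4 show that this order is attained.

Theorem 5 shows why Theorem 9(1) needs a bound at all accuracies. The difficulty of the convex hull at accuracy $\epsilon$ reflects the difficulty of the class at much coarser accuracies. Part 1 of Theorem 5 is consistent with the lower bounds of [11, 12], in which the label range may depend on the class.

We do not know the exact penalty when $F$ is only assumed to be learnable by an improper algorithm. If $m_{\rm imp}(F,\epsilon)=O(1/\epsilon^2)$, then Lemma 10 and Dudley's bound limit the penalty to $O(\ln^2\frac1\epsilon)$, while Theorem 4 shows that it can be $\Omega((\ln\ln\frac1\epsilon)^2)$.

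## Appendix

**Proof (Lemma 6).** Let $N=2^d$ and $M=\lceil16e^dN^2\rceil$. Draw $2N$ groups of $M$ sign vectors in $\{\pm1\}^N$, all independent and uniform, and let $U$ be the set of vectors drawn. The number of draws is at most $34e^dN^3\le e^{5d}$.

For part 1, fix $s$ and $b$. Put $t=\sqrt{d/s}\le1$ and define the non-negative weight
$$\omega(u)=\prod_{x\le s}\big(1+t\,b_xu(x)\big).$$
For uniform $u$ and $x\le s$,
$$\mathbf E\,\omega(u)=1,\qquad\mathbf E\,\omega(u)b_xu(x)=t,\qquad\mathbf E\,\omega(u)^2=(1+t^2)^s\le e^d .$$

Consider one group. By Markov's inequality, its average of $\omega(u)$ exceeds $4$ with probability at most $1/4$. By Chebyshev's inequality, for each $x\le s$, its average of $\omega(u)b_xu(x)$ is below $t/2$ with probability at most $4e^d/(t^2M)\le1/(4N)$. So with probability at least $1/2$, the convex combination $g=\sum\omega(u)u/\sum\omega(u)$ over the group has $b_xg(x)\ge t/8$ for all $x\le s$.

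All groups fail with probability at most $2^{-2N}$, and there are fewer than $2^{N+1}$ pairs $(s,b)$. Hence part 1 fails with probability at most $1/4$.

For part 2, let $r=\lceil8d/\tau^2\rceil$ and let $v$ be the average of $r$ specified draws. The variables $\sqrt r\,v(x)$ are independent and sub-Gaussian with parameter one, so $\mathbf Ee^{3rv(x)^2/8}\le2$. Therefore
$$\mathbf E\exp\Big(\frac r4v(x)^2\,\mathbf 1\{|v(x)|>\tau\}\Big)\le1+2e^{-r\tau^2/8}\le1+2e^{-d}.$$
The product of these bounds over the $2^d$ coordinates is at most $e^2$. So the sum in part 2 exceeds $25d$ with probability at most $e^{2-25rd/4}$. There are at most $e^{5dr}$ choices of $r$ draws, so part 2 fails with probability at most $e^{2-5rd/4}<1/4$. Both parts thus hold with positive probability. □

**Proof (Lemma 12).** In the sums below, $\lambda$ ranges over those of $2,1,\frac12,\dots$ that are at least $k^{-1/2}$. For $|u|\le2$,
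$$u^2\le\frac4k+4\sum_\lambda\lambda^2\,\mathbf 1\{|u|\ge\lambda\},\qquad\sum_\lambda\lambda^2\,\mathbf 1\{|u|\ge\lambda/2\}\le\frac{16}3u^2. \tag{12}$$

Draw two independent samples $z,z'$ of size $k$ from $\mu$, with empirical measures $\nu,\nu'$. Condition on the unordered pairs $\{z_i,z_i'\}$, so that only independent fair swaps within the pairs remain random.

Fix $\lambda$ and a cover of radius $\lambda/4$ on these $2k$ points. To each member $\tilde g$ of the cover, associate the set $A$ of sample points where $|\tilde g|\ge3\lambda/4$. If $\tilde g$ approximates $g$, then on the sample points
$$\{|g|\ge\lambda\}\subseteq A\subseteq\{|g|\ge\lambda/2\}.$$

Let $n_A$ and $n_A'$ count the points of $z$ and of $z'$ in $A$. Each pair contributes to $\mathbf E\exp\big((n_A'-3n_A)/2\big)$ a factor equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, and all three are at most one. Hence
$$\mathbf E\max_A\,(n_A'-3n_A)_+\le2\ln\big(1+e^{V/\lambda^2}\big)\le2V/\lambda^2+2 .$$
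Combining this with (12) gives
$$\mathbf E\max_{g\in G}\big(\|g\|_{\nu'}^2-64\|g\|_\nu^2\big)_+\le\frac4k+\frac4k\sum_\lambda(2V+2\lambda^2)\le\frac\eta2 .$$

By Jensen's inequality, the same bound holds with either $\nu'$ or $\nu$ replaced by $\mu$. Since $\nu$ and $\nu'$ have the same distribution, the quantity
$$\max_{g\in G}\big(\|g\|_\mu^2-64\|g\|_\nu^2\big)_++\max_{g\in G}\big(\|g\|_\nu^2-64\|g\|_\mu^2\big)_+$$
has expectation at most $\eta$. Some sample therefore makes it at most $\eta$. □
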